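# Ground state of the harmonically confined Riesz gas: uniqueness and particle positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ particles on a line at zero temperature, in a harmonic trap, with pair potential proportional to $\mathrm{sgn}(k)|r|^{-k}$ and $k>-2$. We prove that for every $N$, and even with arbitrary positive weights, each ordering of the particles has exactly one equilibrium with distinct positions. This extends Moulton's theorem to the range $-2<k<-1$, where the energy is not convex. For equal weights we then compare the ground state with the half-integer quantiles of the large-$N$ density found by Agarwal et al. For $k<0$ and $k>2$, every particle is off by a bounded number of sites, and the mean error tends to zero. For $0\le k\le2$, both the largest and the mean error are of order $N^{1-|1-k|}$, or $N/\ln N$ at $k=1$. The log-gas and the Calogero–Moser model are thus the endpoints of the range in which the density fails to locate the particles. For $-2<k<-1$ we also find the smallest trap anisotropy that makes this chain the ground state in higher dimensions for all $N$.

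---

*Introduction:* Take $N\ge2$ classical particles on a line, held by a harmonic trap and repelling each other through a power law. With a suitable unit of length, the energy of this Riesz gas is

$$E=\frac12\sum_i X_i^2+\sum_{i<j}\Phi(X_i-X_j),\qquad \Phi(r)=\frac{|r|^{-k}}{k},\qquad k>-2, \tag{1}$$

with $\Phi(r)=-\ln|r|$ at $k=0$. The pair force is $F(r)=\mathrm{sgn}(r)|r|^{-k-1}$.

Agarwal, Dhar, Kulkarni, Kundu, Majumdar, Mukamel and Schehr [1] asked which configuration minimizes (1) for large $N$, and they computed its coarse-grained density. In the variable $x=X/L_N$ this is the probability density

$$\rho(x)=c_k(1-x^2)^{\gamma}\quad(|x|<1),\qquad \gamma=\begin{cases}(k+1)/2,&k<1,\\ 1/k,&k\ge1.\end{cases} \tag{2}$$

The half-length is $L_N=\Lambda^{1/(k+2)}$, where

$$\Lambda=\lambda N,\quad \lambda=\frac{2\pi\gamma\,c_k}{\sin\pi\gamma}\quad(k<1),\qquad\quad \Lambda=2(\gamma+1)Z\,(c_kN)^k\quad(k\ge1). \tag{3}$$

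Here $Z=\zeta(k)$ for $k>1$, $Z=\ln N$ for $k=1$, and $\lambda=1$ at $k=-1$.

A density does not say whether the minimizer is unique, or where the individual particles are. For an ordered minimizer $x_1<\dots<x_N$, set

$$\theta_j=N\int_{-\infty}^{x_j}\rho(x)\,dx-\Big(j-\frac12\Big). \tag{4}$$

This is the error, counted in sites, of the rule that puts each particle at the middle of its own share of the mass.

Three cases are classical. For the one-component plasma, $k=-1$, the particles are equally spaced and $\theta_j=0$. For the log-gas, $k=0$, the numbers $\sqrt{2N}\,x_j$ are the zeros of the $N$th Hermite polynomial. For the Calogero–Moser model, $k=2$, they are the same zeros [2]. Ref. [1] singles out this coincidence as puzzling.

For other exponents, the limit (2) has a rigorous basis [3–5]. For $0\le k<1$ there are also next-order energy asymptotics [6] and convergence estimates in an energy norm [7]. Dubin studied the logarithmic corrections at $k=1$ [8], and ground states for general $k$ were computed numerically in [9].

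Uniqueness goes back to Moulton, who showed that for $k=1$ and any positive masses there is one equilibrium per ordering [10]. Convexity extends this to $k\ge-1$ (see, e.g., [11]), and three bodies with a general exponent were studied in [12]. For $-2<k<-1$ the pair potential is concave, and uniqueness for general $N$ appears not to have been known.

To state the first result, give the particles weights $m_i>0$. The energy becomes $\frac12\sum m_iX_i^2+\sum_{i<j}m_im_j\Phi(X_i-X_j)$, and equilibrium means

$$X_j=\sum_{i\ne j}m_iF(X_j-X_i). \tag{5}$$

**Theorem 1.** *For every $k>-2$, every $N$ and all positive weights, (5) has exactly one solution with $X_1<\dots<X_N$. It is a nondegenerate local minimum of the energy. Up to relabeling, (1) has only one local minimizer, and this minimizer is symmetric about the origin.*

The remaining results concern the ground state of (1). Define

$$\Delta_N=\begin{cases}1,&k\le0\ \text{ or }\ k\ge2,\\ N^{k},&0<k<1,\\ N/\ln N,&k=1,\\ N^{2-k},&1<k<2.\end{cases} \tag{6}$$

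**Theorem 2.** *Let $k>-2$. There are constants $c,C>0$, depending only on $k$, such that:*

*(a) $\max_j|\theta_j|\le C\Delta_N$.*

*(b) If $k<0$ or $k>2$, then $N^{-1}\sum_j|\theta_j|\to0$ as $N\to\infty$.*

*(c) If $0\le k\le2$, then $N^{-1}\sum_j|\theta_j|\ge c\Delta_N$ for large $N$.*

Outside $[0,2]$, the density (2) therefore locates all but $o(N)$ of the particles to a vanishing fraction of their spacing. The two exponents that share the Hermite ground state are exactly where this stops being true.

**Theorem 3.** *Let $-2<k<-1$. Let the particles have positions $(X_i,Y_i)\in\mathbb R\times\mathbb R^{d-1}$, $d\ge2$, with trap $\frac12(X^2+\omega^2|Y|^2)$ and pair potential $\Phi$ of the Euclidean distance. If $\omega^2\ge1/(|k|-1)$, the one-dimensional ground state is the unique minimizer up to relabeling, for every $N$. For any smaller fixed $\omega$, it is not a local minimizer once $N$ is large.*

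We prove Theorems 1 and 3 below. The estimates for Theorem 2 are in the Supplementary Material.

*Regime 1: $-2<k<-1$:* We first exclude collisions, by an argument valid for all $k>-2$. For $k\ge0$ they cost infinite energy. For $k<0$, spread a group of coincident particles over a distance $\epsilon$, keeping its center of mass fixed. Its internal energy drops by a multiple of $\epsilon^{|k|}$, while the rest of the energy changes by $O(\epsilon^2)$. Hence local minimizers have distinct positions. For the same reason, minimizing over $X_1\le\dots\le X_N$ gives a solution of (5).

Now let $\alpha=-k-1\in(0,1)$ and $K(r)=F'(r)=\alpha|r|^{\alpha-1}$. We show that every ordered solution of (5) is stable. In terms of $v_j=m_j\,\delta X_j$, the second variation of the energy is

$$\sum_j\frac{1-U_j}{m_j}\,v_j^2+\sum_{i\ne j}K(X_i-X_j)\,v_iv_j,\qquad U_j=\sum_{i\ne j}m_iK(X_j-X_i). \tag{7}$$

Subtracting consecutive equations in (5) shows that

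$$U(x)=\sum_i m_iK(x-X_i)\quad\text{has mean value 1 on every gap }(X_j,X_{j+1}). \tag{8}$$

Let $a_j=X_{j+1}-X_j$. For $1<j<N$, let $\nu_j$ spread mass $a_j/(a_{j-1}+a_j)$ uniformly on the gap to the left of $X_j$, and mass $a_{j-1}/(a_{j-1}+a_j)$ uniformly on the gap to its right. Its barycenter is $X_j$. The part of $U$ due to the other particles is strictly convex on $(X_{j-1},X_{j+1})$. So (8) and Jensen's inequality give

$$1-U_j>m_jD_j,\qquad D_j=\int K(x-X_j)\,d\nu_j(x). \tag{9}$$

For an end particle, take $\nu_j$ uniform on its only gap. Then (9) holds because the potential of the other particles increases into that gap.

The weights have now dropped out of the problem, and the following inequality makes (7) positive definite.

**Lemma 1.** *For any $X_1<\dots<X_N$, the matrix with off-diagonal entries $K(X_i-X_j)$ and diagonal entries $D_j$ is positive semidefinite.*

*Proof.* The matrix is linear in $K$, and $K$ is a positive mixture of the kernels $e^{-s|r|}$. By scaling it suffices to treat $K=e^{-|r|}$.

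Let $A_{ij}=e^{-|X_i-X_j|}$, $T_j=\tanh(a_j/2)$ and $T_0=T_N=1$. The matrix $A$ is the covariance of a Gaussian Markov chain, so

$$\begin{aligned}f^{\mathsf T}A^{-1}f&=f_1^2+\sum_{j<N}\frac{(f_{j+1}-e^{-a_j}f_j)^2}{1-e^{-2a_j}}\\ &=\frac{f_1^2+f_N^2}{2}+\frac14\sum_{j<N}\Big[T_j(f_j+f_{j+1})^2+T_j^{-1}(f_j-f_{j+1})^2\Big].\end{aligned}$$

Since $T_j\le T_j^{-1}$, this is at most $\sum_j\frac12(T_{j-1}^{-1}+T_j^{-1})f_j^2$. Inverting,

$$A\ \ge\ \mathrm{diag}\Big(\frac{2T_{j-1}T_j}{T_{j-1}+T_j}\Big).$$

The mean of $1-e^{-r}$ over $[0,a]$ is at most $\tanh(a/2)$, an inequality equivalent to $\sinh a\ge a$. Hence

$$1-D_j\le\frac{a_jT_{j-1}+a_{j-1}T_j}{a_{j-1}+a_j}\le\frac{2T_{j-1}T_j}{T_{j-1}+T_j}.$$

The last step is equivalent to $(a_jT_{j-1}-a_{j-1}T_j)(T_{j-1}-T_j)\le0$. This holds because $\tanh u$ increases and $u^{-1}\tanh u$ decreases. At the two ends use $T\le2T/(1+T)$. Thus $A-\mathrm{diag}(1-D_j)\ge0$. ∎

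To finish, run the gradient flow $\dot X_j=-X_j+\sum_{i\ne j}m_iF(X_j-X_i)$. Since $F$ is increasing,

$$\dot a_j\ge(m_j+m_{j+1})a_j^\alpha-a_j .$$

The gaps therefore stay bounded below. The decrease of the energy keeps the positions bounded. So each ordered trajectory accumulates at an ordered equilibrium, and it converges there because that equilibrium is asymptotically stable.

The basins of attraction are open and disjoint, and they cover the connected set $\{X_1<\dots<X_N\}$. There is therefore only one. Symmetry for equal weights follows from uniqueness. This proves Theorem 1 in this regime.

From now on $m_i=1$. The same convexity also controls the force between the particles. On a gap $(X_j,X_{j+1})$ of length $a$, write

$$U(x)-1=K(x-X_j)+K(x-X_{j+1})+W(x).$$

The function $W$ is convex. It is negative at both ends by (9), and its mean is $-2a^{\alpha-1}$ by (8). A nonnegative concave function is at most twice its mean, so $-4a^{\alpha-1}\le W\le0$. Evaluating at $X_j$, and integrating from the nearest particle, we get

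$$1-U_j\le4a_j^{\alpha-1},\qquad \Big|\sum_iF(x-X_i)-x\Big|\le6\min_i|x-X_i|^\alpha\quad(X_1\le x\le X_N). \tag{10}$$

The second bound is the starting point for Theorem 2 in this regime.

*Proof of Theorem 3.* Let $\xi$ be a standard Gaussian vector in $\mathbb R^{d-1}$, and put $X_i^\xi=X_i+\alpha^{-1/2}\xi\cdot Y_i$. For a standard normal $g$, Gaussian hypercontractivity [13] gives

$$\mathbb E|u+vg|^{1+\alpha}\ge(u^2+\alpha v^2)^{(1+\alpha)/2}.$$

If $\omega^2\ge1/\alpha$, the $d$-dimensional energy is therefore at least $\mathbb E\,E(X^\xi)\ge\min E$. Equality requires $X^\xi$ to minimize (1) for almost every $\xi$. There are only $N!$ minimizers, so all $Y_i$ vanish.

Conversely, moving particle $j$ of the chain sideways gives the second derivative $\omega^2-U_j/\alpha$. By (5) and symmetry, $X_N\ge\frac N2X_N^\alpha$, so the largest gap tends to infinity with $N$. By (10), $U_j\to1$ for the particle at its left end. ∎

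Related collapse results for continuum energies are in [14].

*Regime 2: $k\ge-1$:* Here the Hessian is positive definite on the whole convex set of ordered configurations. Together with the exclusion of collisions, this completes Theorem 1. Theorem 2 is immediate at $k=-1$.

For $k>-1$ we use a comparison principle. For an ordered configuration $y$ in scaled variables, put

$$r_j(y)=\Lambda y_j-\sum_{i\ne j}F(y_j-y_i).$$

The ground state $x$ has $r(x)=0$. With $u=y-x$,

$$r_j(y)=\Lambda u_j+\sum_{i\ne j}w_{ij}(u_j-u_i),\qquad w_{ij}=(k+1)\int_0^1|x_j-x_i+s(u_j-u_i)|^{-k-2}ds. \tag{11}$$

**Lemma 2.** *Let $k>-1$ and $\epsilon\ge0$, and let $y$ be ordered and symmetric. If $r_j(y)\le\epsilon\Lambda$ on the right half, then $x_j\ge y_j-\epsilon$ there. If $r_j(y)\ge-\epsilon\Lambda$ on the right half, then $x_j\le y_j+\epsilon$ there.*

*Proof.* Suppose the maximum of $u$ over the right half is positive and attained at $j$. For another index $i$ in that half, with mirror image $i'$, we have $u_{i'}=-u_i$ and $w_{ij}\ge w_{i'j}$. Together they contribute

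$$(w_{ij}-w_{i'j})(u_j-u_i)+2w_{i'j}u_j\ge0$$

to (11). The mirror image of $j$ and a possible central particle also contribute nonnegatively. Hence $\Lambda u_j\le r_j(y)$. The second claim follows by changing signs. ∎

We apply the lemma to deformations of the quantile configuration. The exponents in (6) can be anticipated heuristically. The energy has a nonlocal part of order $N^2$ and a local part of order $N^{1+k}$, and (2) keeps only the larger one. The relative error $N^{-|1-k|}$ shifts the particles by $N^{1-|1-k|}$ sites, which is small exactly when $k<0$ or $k>2$.

*Conclusions:* The trapped Riesz gas has no metastable states for any $k>-2$, including the range where its energy is not convex. Its density changes form at $k=1$, while the accuracy of that density at the level of single particles changes at $k=0$ and $k=2$.

All results here are at zero temperature. Theorem 2(b) is a statement in the mean. We expect, but have not proved, that in the same range $\theta_j\to0$ for every particle whose label is far from both ends.

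---

# Supplementary Material

## I. The quantile configuration

Constants $c,C$ depend only on $k$, and $f\asymp g$ means $cg\le f\le Cg$. We may assume that $N$ is large.

Define $Q:[0,N]\to[-1,1]$ by $N\int_{-1}^{Q(s)}\rho=s$, and put

$$t=Q',\qquad d=1-|Q|,\qquad \bar s=\min(s,N-s),\qquad b=\frac1{1+\gamma}.$$

Let $q_j,t_j,d_j,n_j$ be the values of $Q,t,d,\bar s$ at $s_j=j-\frac12$. We call $[j-1,j]$ the $j$th cell. From $Q'=1/(N\rho(Q))$ we have

$$d\asymp(\bar s/N)^b,\qquad t\asymp d/\bar s,\qquad |Q^{(m)}|\le Cd/\bar s^{\,m}\quad(1\le m\le3), \tag{S1}$$

$$|Q(s)-q_j|\ge c\max(d(s),d_j)\qquad\text{if }|s-s_j|\ge n_j/4. \tag{S2}$$

For $k>-1$ we have $b<1$ and $t_j\ge c/N$. In that range, Theorem 2(a) follows from

$$|x_j-q_j|\le C\Delta_Nt_j\qquad\text{whenever }n_j\ge C\Delta_N. \tag{S3}$$

Indeed, when $n_j/\Delta_N$ is large enough, (S3) gives $N\rho\asymp1/t_j$ between $x_j$ and $q_j$, so $|\theta_j|\le C\Delta_N$. The remaining indices follow from the ordering of the particles.

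We shall also use quantile configurations with $N\pm2A$ particles, where $A\le C\Delta_N$. If labels are matched at the center, the partner of $q_j$ is $Q(s_j+O(A))$. It therefore obeys the bound in (S3).

## II. Upper bounds: Theorem 2(a)

### A. The case $-2<k<-1$

Here $\gamma=-\alpha/2$ and $K*\rho=\lambda$ on $[-1,1]$ [1,4]. Rescale so that the end particles are at $\pm1$, and define

$$z_j=x_j/x_N,\qquad N'=Nx_N^{k+2},\qquad \sigma=\sum_j\delta_{z_j}-N'\rho,\qquad G=F*\sigma .$$

On $[-1,1]$ we have $G(x)=\sum_jF(x-z_j)-\lambda N'x$. By homogeneity, (10) gives

$$|G(x)|\le C\min_j|x-z_j|^\alpha \tag{S4}$$

on this interval. In this subsection we write $d(x)=\big|1-|x|\big|$.

We need M. Riesz's balayage formula [15]. For $|z|>1$ and $|y|\le1$,

$$K(z-y)=\int_{-1}^1K(x-y)\,\mathcal P(z,x)\,dx,\qquad \mathcal P(z,x)=\frac{\sin(\pi\alpha/2)}{\pi|z-x|}\Big(\frac{z^2-1}{1-x^2}\Big)^{\alpha/2}.$$

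It gives $G'(z)=\int\mathcal P\,G'\,dx=-\int\partial_x\mathcal P\,G\,dx$. Similarly, $\lambda(N-N')=\int\rho\,G'=-\int\rho'G$. The boundary terms vanish by (S4). Thus

$$|G'(z)|\le C(z^2-1)^{\alpha/2}\!\int_{-1}^1\frac{|G(x)|\,d(x)^{-1-\alpha/2}}{d(z)+d(x)}\,dx,\qquad |N-N'|\le C\!\int_{-1}^1|G|\,d^{-1-\alpha/2}. \tag{S5}$$

Inserting $|G|\le Cd^\alpha$ yields $|N-N'|\le C$ and $|G'(z)|\le Cd(z)^{\alpha-1}$. So (S4) holds on all of $\mathbb R$.

Convolution with $K$ is inverted by a multiple $\mathcal D$ of $(-\partial_x^2)^{\alpha/2}$. For $\varphi\in C_c^\infty$ this gives

$$\int\varphi\,d\sigma=-\int G\,\mathcal D\varphi' . \tag{S6}$$

If $\varphi$ is a fixed bump, dilated to width $\ell$ and centered at $x_0$, then

$$|\mathcal D\varphi^{(m)}(x)|\le C\ell\,(\ell+|x-x_0|)^{-1-m-\alpha},\qquad m=0,1.$$

*Size of the gaps.* Choose a nonnegative bump that fills a gap $I$. Then (S4) and (S6) give $N'\int\varphi\rho\le C$. Since $\rho\asymp d^{-\alpha/2}$, it follows that $N\int_I\rho\le C$. The gap containing $x$ therefore has length at most $C\ell(x)$, where

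$$\ell(x)=N^{-1}(d(x)+\delta)^{\alpha/2},\qquad \delta=N^{-b}=N^{-1}\delta^{\alpha/2}.$$

Now $|G|\le C\min(d,\ell)^\alpha$ on $[-1,1]$. Since $\alpha<1$, this gives $\int|G|\,d^{-1-\alpha/2}\le C\delta^{\alpha/2}=CN\delta$. Using (S5) again,

$$|x_N-1|\le C\delta,\qquad |G(z)|\le C\big(\delta\,d(z)\big)^{\alpha/2}\quad(1<|z|\le3).$$

*Counting particles.* Fix $x_0\in[0,1]$ and let $\ell=\ell(x_0)$, so that $\delta\le\ell\le d(x_0)+\delta$. The bounds inside and outside $[-1,1]$ combine to

$$|G(x)|\le C\ell^{\alpha/2}(\ell+|x\mp x_0|)^{\alpha/2}\qquad(|x|\le3),$$

for either sign. Let $\varphi$ approximate the indicator of $[-x_0,x_0]$ from above or from below, with transitions of width $\ell$. If $x_0\le\ell$, take $0$ as the lower approximation. Then

$$|\mathcal D\varphi'(x)|\le C\sum_\pm(\ell+|x\mp x_0|)^{-1-\alpha},$$

and $|\mathcal D\varphi'(x)|\le C|x|^{-2-\alpha}$ for $|x|\ge3$. So (S6) gives $|\int\varphi\,d\sigma|\le C$.

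The transition intervals have bounded $N\rho$-mass, hence $|\sigma([-x_0,x_0])|\le C$. By symmetry, $\sigma$ is bounded on half-lines. Finally, $|x_j-z_j|\le C\delta$, and every interval of length $C\delta$ has bounded $N\rho$-mass. Thus $|\theta_j|\le C$.

### B. The case $-1<k<1$

The density satisfies $\mathrm{PV}\!\int F(x-y)\rho(y)\,dy=\lambda x$ on $[-1,1]$ [1,4]. So $r_j(q)$ is the error of the midpoint rule for $f(s)=F(q_j-Q(s))$, with the $j$th point omitted. We claim that

$$|r_j(q)|\le Cn_j^{k}\,d_j^{-k-1}\le CN^{b(k+1)}. \tag{S7}$$

The second inequality holds because $k<b(k+1)$. We shall also use $b(k+1)<1$.

For $|v|\le3n_j/4$, write $Q(s_j+v)-q_j=t_j\,v\,e(v)$. Then $e(0)=1$, $e\asymp1$ and $|e^{(m)}|\le Cn_j^{-m}$. For $v>0$, the paired force

$$\Psi(v)=f(s_j-v)+f(s_j+v)=(t_jv)^{-k-1}\big[e(-v)^{-k-1}-e(v)^{-k-1}\big] \tag{S8}$$

obeys $|\Psi^{(m)}(v)|\le Ct_j^{-k-1}n_j^{-1}v^{-k-m}$ for $m\le2$.

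Both $\int_0^{1/2}v^{-k}dv$ and $\sum_{v\ge1}v^{-k-2}$ are finite. So the cells with $|i-j|\le n_j/2$ contribute $O(t_j^{-k-1}/n_j)$, which is the bound claimed. If $j$ is an end particle, the part of its own cell with $|v|>3n_j/4$ is covered by (S2).

On the other cells, (S1) and (S2) give $|f''|\le Cd_j^{-k-2}d(s)/\bar s^{\,2}$. On an end cell, $f$ oscillates by at most $Cd_j^{-k-2}N^{-b}$. The total from these cells is

$$O(d_j^{-k-2}N^{-b})=O(n_j^{-b}d_j^{-k-1}).$$

Since $-b<k$, this proves (S7).

Let $A=\lceil A_0\Delta_N\rceil$, where $A_0$ is a large constant. In the two constructions below, $d_j$ refers to the quantile configuration being used.

*Inner barrier.* Take the quantile configuration of $N+2A$ particles and delete $A$ particles at each end. Call the result $y$. For $y_j>0$, deleting the pair $\pm z$ lowers $r_j$ by

$$(z-y_j)^{-k-1}-(z+y_j)^{-k-1}\ge0. \tag{S9}$$

Reducing $\Lambda$ to its value for $N$ particles also lowers $r_j$.

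For $y_j\ge\frac12$ the total decrease is at least $cAd_j^{-k-1}$. This exceeds (S7) when $A_0$ is large. For $0<y_j<\frac12$, (S7) gives $r_j(y)\le C\Delta_N$. Lemma 2 yields $x_j\ge y_j-C\Delta_N/N$ on the right half.

*Outer barrier.* Take the quantile configuration of $N-2A$ particles, which we call the core. Let $D=(MA/N)^b$, with $M$ a large constant. Add a copy of the $A$-particle quantile configuration, scaled to $[1+D,1+3D]$, and its mirror image. Call the result $y$.

For $z\in[1+D,1+3D]$, the continuum equation at $x=1$ gives

$$\lambda z-F*\rho(z)\ge\int\big[(1-x)^{-k-1}-(z-x)^{-k-1}\big]\rho(x)\,dx\ge cD^{1/b-k-1}.$$

The force of the core at $z$ is a Riemann sum of a monotone function. It differs from its continuum value by at most $D^{-k-1}$. By (S7), the force on an added particle from the other added particles is $O(AD^{-k-1})$. So each added particle on the right has

$$r_j(y)\ge(cM-C)AD^{-k-1}\ge0$$

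once $M$ is fixed large enough.

For a core particle with $y_j>0$, the added particles raise $r_j$ by terms of the form (S9), and increasing $\Lambda$ raises it further. If $y_j\ge\frac12$, the increase is at least $cA(D+d_j)^{-k-1}$. There are two cases.

- If $d_j\ge D$, this exceeds the first bound in (S7) for large $A_0$.
- If $d_j<D$, it is at least $cA(N/MA)^{b(k+1)}$. This exceeds the second bound in (S7) for large $A_0$, because $b(k+1)<1$.

For $0<y_j<\frac12$ we have $r_j(y)\ge-C\Delta_N$. Lemma 2 yields $x_j\le y_j+C\Delta_N/N$ on the right half. The two barriers prove (S3).

### C. The case $k\ge1$

At $k=2$, both $x_j$ and $\rho$ are the same as at $k=0$, so Section II B applies. Assume from now on that $k\ne2$.

Let $P(s)=-\int_0^sQ$. Then $P\asymp\bar s$ and $|P^{(m)}|\le C\bar s^{\,1-m}$ for $m\le3$. Equations (2) and (3) give

$$Z\,t^{-k-1}=\Lambda P. \tag{S10}$$

We deform this relation. For $A>0$ and an exponent $\kappa>0$ fixed below, let $\Theta$ be the identity or one of

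$$\Theta_\pm(P)=\int_0^P\big[1\pm(1+v/A)^{-\kappa}\big]\,dv .$$

Uniformly in $A$, we have $0<\Theta\le2P$ and $|P^m\Theta^{(m)}|\le C\Theta$ for $m\le3$. Define a spacing $\tau$ and a configuration $y$ by

$$Z\tau^{-k-1}=\Lambda\Theta(P),\qquad y_j=\int_{N/2}^{s_j}\tau .$$

For $k>1$ put $\eta=\min(k-1,\frac32)$ and $\varepsilon(n)=n^{-\eta}$. For $k=1$ put $\varepsilon(n)=\ln(eN/n)/\ln N$. We claim that, uniformly in $A$,

$$\Big|\Lambda^{-1}\sum_{i\ne j}F(y_j-y_i)-\Theta'(P(s_j))\,q_j\Big|\le C_1\varepsilon(n_j). \tag{S11}$$

To see this, note that $|\tau^{(m)}|\le C\tau/\bar s^{\,m}$ for $m\le3$. For $1\le v\le n_j/2$, pair the particles $j\pm v$ as in (S8). The bracket there is odd in $v$, so the pair exerts the force

$$-(\tau^{-k-1})'\,v^{-k}+O\big(\tau^{-k-1}n_j^{-3}v^{2-k}\big)=\frac\Lambda Z\Big[\Theta'q_j\,v^{-k}+O\big(n_j^{-2}v^{2-k}\big)\Big].$$

The sum over $v$ is $\Lambda[\Theta'q_j+O(\varepsilon(n_j))]$. Since $\tau\ge ct$, (S2) bounds the unpaired forces by

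$$CN^k\sum_{m=1}^N\max(m,n_j)^{-k}\le C\Lambda\varepsilon(n_j).$$

This proves (S11).

We now choose the parameters.

- For $k>1$, take $\kappa=\eta$, a large constant integer $n_0$, and then a much larger constant $A$.
- For $k=1$, take $\kappa=\frac12$, $n_0=\lceil N/\ln^3N\rceil$ and $A=A_0N/\ln^2N$, with $A_0$ a large constant.

In both cases $n_0\le C\Delta_N$ and

$$|\Theta_\pm'(P(s_j))-1|\ge2C_1\varepsilon(n_j)\quad(n_j\ge n_0),\qquad |\Theta_\pm(P)-P|\le C\Delta_N. \tag{S12}$$

The second bound shows that, for $n_j\ge C\Delta_N$,

$$|y_j-q_j|\le C\Delta_N\int_{n_j}^{N/2}\frac{t(s)}s\,ds\le C\Delta_Nt_j. \tag{S13}$$

*Inner barrier.* Use $\Theta_+$ with $N+2n_0$ particles. Then $y_j\le q_j$ on the right half. By (S11) and (S12), $r_j\le0$ when $q_j\ge\frac12$ and $n_j\ge n_0$. For $0<q_j<\frac12$ we have $r_j\le C\Lambda\varepsilon(N)\le C\Lambda\Delta_N/N$.

Delete $n_0$ particles at each end and reduce $\Lambda$ accordingly. By (S9), this only lowers $r_j$. Lemma 2 gives $x_j\ge y_j-C\Delta_N/N$ on the right half.

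*Outer barrier.* Use $\Theta_-$ with $N$ particles. Then $y_j\ge q_j$ on the right half, and the same reasoning gives $r_j\ge-C\Lambda\Delta_N/N$ for $n_j\ge n_0$.

For $n_j<n_0$, put $m=\sqrt{An_0}$. Since $\Theta_-(P)\le\kappa P^2/A$, our bounds for the forces from the last $m$ particles improve by a factor $Cm/A$. All other particles contribute $O(\Lambda\varepsilon(m))$. With the parameters chosen above, the total force is at most

$$C\Lambda\big[m/A+\varepsilon(m)\big]\le\Lambda/2 .$$

So $r_j\ge0$ for these particles. Lemma 2 gives $x_j\le y_j+C\Delta_N/N$ on the right half. Together with (S13), the two barriers prove (S3).

## III. The half-integer rule: Theorem 2(b)

For $-1<k<0$ and for $k>2$, the outer barriers end within $CN^{-b}$ of $\pm1$. Hence $u=q-x$ satisfies $|u_j|\le Ct_j$ for every $j$. Also $|\theta_j|\le CN|u_j|$, since $\rho$ is bounded. By (11), for any vector $v$,

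$$\mathcal B(u,v):=\Lambda\sum_ju_jv_j+\sum_{i<l}w_{il}(u_l-u_i)(v_l-v_i)=\sum_jr_j(q)\,v_j. \tag{S14}$$

### A. The case $-1<k<0$

Take $v=u$ and use (S7):

$$\lambda N\sum_ju_j^2\le C\sum_jn_j^{k-1}d_j^{|k|}.$$

The right side tends to zero by dominated convergence. Therefore $N^{-1}\sum_j\theta_j^2\to0$.

### B. The case $k>2$

Summing the equilibrium equations over $i\le j$ gives $(x_{j+1}-x_j)^{-k-1}\le C\Lambda n_j$. Together with $|u_j|\le Ct_j$, this shows that $x_{j+1}-x_j\asymp t_j$. Hence $w_{il}\asymp|q_l-q_i|^{-k-2}$.

By (S11), $|r_j(q)|\le C\Lambda n_j^{-\eta}$ with $\eta>1$. So

$$\mathcal B(u,u)\le C\Lambda N^{-b}. \tag{S15}$$

This bound is dominated by the edges, which we now cut off. Fix a small $\epsilon>0$ and let $\epsilon N\le J\le2\epsilon N$. Internal forces cancel, so

$$\sum_{i\le J}r_i(q)=\Lambda\sum_{i\le J}q_i+\sum_{i\le J<l}(q_l-q_i)^{-k-1}.$$

By the midpoint rule, the first term is $-\Lambda P(J)+O(\Lambda N^{-b})$. In the second term, pairs with $l-i>\epsilon N/2$ contribute $O_\epsilon(N^2)$. For the other pairs, expand $Q$ about $J$. The first-order corrections cancel under reflection of the pair about $J$, leaving $t(J)^{-k-1}[Z+O_\epsilon(N^{-\eta})]$. By (S10),

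$$\sum_{i\le J}r_i(q)=o(\Lambda).$$

Let $v$ equal $u$ on $[J,N+1-J]$, and extend it by its boundary values. Then the right side of (S14) is $o(\Lambda/N)$, uniformly in $J$.

On the left side, the trap terms outside $[J,N+1-J]$ have total size at most

$$C\Lambda t_Jd_J\le C\epsilon^{2b-1}\Lambda/N .$$

A pair term can be negative only if the pair straddles one of the two cuts. Straddling pairs with $l-i>\epsilon N/2$ have $w_{il}\le C_\epsilon$ and contribute $O_\epsilon(1)$ in total.

A shorter straddling pair, of length $n=l-i$, contributes in absolute value at most

$$C_\epsilon(N/n)^{k+2}\,n\sum_{i\le j<l}(u_{j+1}-u_j)^2 .$$

It straddles a cut for a fraction at most $C_\epsilon n/N$ of the values of $J$. On average over $J$, these pairs therefore contribute at most

$$\frac{C_\epsilon}N\,\mathcal B(u,u)\sum_nn^{1-k}=o(\Lambda/N),$$

where we used (S15) and $k>2$. We conclude that

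$$\limsup_{N\to\infty}\ N\sum_{n_j\ge2\epsilon N}u_j^2\le C\epsilon^{2b-1}.$$

Here $b=k/(k+1)>\frac12$, and the $\theta_j$ are bounded. Letting $\epsilon\to0$ proves the claim.

### C. The case $-2<k<-1$

Here we use minimality and the linear programming method of Cohn and Kumar [16]. Let $p=1+\alpha$. For $y=x$ or $y=q$, put

$$\sigma_y=\sum_j\delta_{y_j}-N\rho,\qquad h_y(z)=\sigma_y((-\infty,z]).$$

Up to an additive constant, the scaled energy is

$$\sum_j\Omega(y_j)-\frac1{2p}\iint|z-z'|^p\,d\sigma_y\,d\sigma_y .$$

The function $\Omega$ vanishes on $[-1,1]$. It is nonnegative outside, because $\Omega''=\Lambda-NK*\rho\ge0$ there.

Let $\phi_s(z)=s/(\pi(z^2+s^2))$ and $V_y(s)=N^{-2}\|\phi_{s/N}*\sigma_y\|_2^2$. By Fourier transformation, the quadratic term of the energy is a positive multiple of

$$\int_0^\infty s^pV_y(s)\,ds=cN^\alpha\int|\hat h_y(\xi)|^2|\xi|^{-\alpha}d\xi. \tag{S16}$$

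By minimality, (S16) is no larger for $x$ than for $q$.

We have $|h_q|\le\frac12$. The integral of $h_q$ over the image of the $j$th cell is $O(t_j/n_j)$. Since $b>1$, these errors sum to $O(1/N)$. So $h_q$, which is odd, has a compactly supported primitive of size $O(1/N)$. Young's inequality gives

$$V_q(s)\le C\min(s^{-2},s^{-4}). \tag{S17}$$

This bound is integrable against $s^p\,ds$.

Choose $z$ uniformly in $(-1,1)$. By Section II A, the functions $v\mapsto h_x(z+v/N)$ are bounded and have locally bounded variation. Along a subsequence they converge in law in $L^1_{\rm loc}$, jointly with $z$, to a bounded function $\mathfrak h$. Given $z$, we have $\mathfrak h'=\mathcal X-\rho(z)$, where $\mathcal X$ is a stationary point process of intensity $\rho(z)$, possibly with multiple points. Moreover,

$$V_x(s)\to2\,\mathbb E\Big|\int\phi_s\,d\mathcal X-\rho(z)\Big|^2 .$$

The same holds for $V_q$, with $\mathcal X$ replaced by a uniformly shifted lattice.

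The lattice is the only minimizer of this variance. To check this, rescale to intensity one. The variance is then $\int\phi_a\,d\mathcal C$ for some $a>0$. Here $\mathcal C=\delta_0+\mathcal C_2-dv$ is the covariance measure, which is positive definite, and $\mathcal C_2\ge0$ is the pair correlation measure. Put

$$R(v)=\phi_a(v)\,\frac{a^2\sin^2\pi v}{v^2\sinh^2\pi a}.$$

A direct computation gives

$$\widehat{(\phi_a-R)}(\xi)=\frac{\sinh\chi-\chi}{2\sinh^2\pi a},\qquad \chi=a\,(2\pi-|\xi|)_+ .$$

Thus $\int(\phi_a-R)\,d\mathcal C\ge0$ and $\int R\,d\mathcal C_2\ge0$, and both vanish for the lattice. If the second vanishes, all distances between points are nonzero integers. At intensity one this forces a full lattice.

Fatou's lemma, (S16) and (S17) now show that $\mathcal X$ is almost surely a lattice. So $\mathfrak h$ is a sawtooth of mean zero plus a random constant. Boundedness of (S16) gives $\|\phi_{s/N}*h_x\|_2^2\le Cs^{-\alpha}$. Letting $N\to\infty$ and then $s\to\infty$ shows that the constant is zero.

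Since $h_x(x_j)=\frac12-\theta_j$, the probability that $z$ lies within $1/N$ of a particle with $|\theta_j|>\epsilon$ tends to zero. On compact subsets of $(-1,1)$, an interval of length $2/N$ contains boundedly many particles. So the fraction of particles with $|\theta_j|>\epsilon$ tends to zero. The $\theta_j$ are bounded and the subsequence was arbitrary, so the claim follows.

## IV. Lower bounds: Theorem 2(c)

Let $0\le k\le2$ and $\mu=\int x^2\rho$. The midpoint rule gives $\sum q_j^2=N\mu+O(N^{-b})$. It suffices to prove

$$\sum_jx_j^2\le N\mu-c\Delta_N. \tag{S18}$$

Indeed, $\rho$ decreases away from the origin, so $(|q_j|-|x_j|)_+\le t_j|\theta_j|$. Then (S18) gives $\sum t_j|\theta_j|\ge c\Delta_N$. By part (a), the indices with $n_j\le\epsilon N$ contribute at most $C\epsilon^b\Delta_N$. For the other indices $t_j\le C_\epsilon/N$. A small fixed $\epsilon$ gives part (c).

Multiplying the equilibrium equations by $x_j$ and summing gives the virial identity

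$$\Lambda\sum_jx_j^2=\sum_{i<j}|x_i-x_j|^{-k}.$$

At $k=0$ it reads $\sum x_j^2=(N-1)/4=N\mu-\frac14$. This settles $k=0$, and hence $k=2$.

For $0<k<2$, it shows that the scaled energy $\frac\Lambda2\sum y_j^2+\frac1k\sum_{i<j}|y_i-y_j|^{-k}$ has minimum $(\frac12+\frac1k)\Lambda\sum x_j^2$. So we need a trial configuration with energy at most

$$\Big(\frac12+\frac1k\Big)\Lambda N\mu-c\Lambda\Delta_N. \tag{S19}$$

### A. The case $0<k<1$

Place particle $j$ at $Q(s)$, with $s$ uniform in the $j$th cell, independently for each $j$. The expected energy is the continuum energy minus the self-energies of the cells. The continuum virial identity shows that the continuum energy is $(\frac12+\frac1k)\Lambda N\mu$. The self-energies sum to at least $cN^{1+k}$. This gives (S19).

### B. The case $1<k<2$

Use the configuration $q$. Jensen's inequality gives

$$\sum_{i<j}(q_j-q_i)^{-k}\le\int_0^NS(s)\,t(s)^{-k}ds,\qquad S(s)=\sum_{s_i<s<s_j}(j-i)^{-k-1}. \tag{S20}$$

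By (S10), $Z\int t^{-k}=\Lambda\int Pt=\Lambda N\mu$. Also

$$S\le\sum_{n<N}n^{-k}\le Z-cN^{1-k},$$

and (S19) follows.

### C. The marginal case $k=1$

Inequality (S20) and the identity after it still hold. With $\gamma_E$ Euler's constant, summation gives

$$S(s)=\ln\frac{s(N-s)}N+1+\gamma_E+O(1/\bar s).$$

At $x=Q(s)$ we have

$$\frac{s(N-s)}{N^2}=\frac{(1-x^2)^2(4-x^2)}{16}\le\frac14e^{-2x^2}.$$

The weight $t^{-1}ds$ equals $N^2\rho^2dx$, under which $x^2$ has mean $1/7$. The weighted mean of $S-\ln N$ is therefore at most

$$1+\gamma_E-\ln4-\tfrac27+o(1)<-0.09 .$$

So the interaction energy of $q$ is at most $\Lambda N\mu-cN^2$. This gives (S19) and completes the proof of Theorem 2. ∎
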